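\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\iid}{\stackrel{iid}{\sim}}

\title{A Moment Proof of the Stick-Breaking Construction\\ of the Beta Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stick-breaking construction of the beta process, in the full generality of \citet{PJ16}. The expected $k$th powers of the successive pieces of a stick form a geometric series, and the sum of this series identifies the L\'evy measure. The proof needs no finite approximation, no density for the individual pieces and no theorem on size-biased permutations. A telescoping version of the same sum proves the power-law extension. The tail of the series evaluates the truncation error of the beta-Bernoulli process.
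\end{abstract}

\section{Introduction}

A stick-breaking construction turns a sequence of independent beta random variables into the weights of a discrete random measure. The basic example uses the pieces
\begin{equation}\label{eqn.stick}
W_i = V_i\prod_{l=1}^{i-1}(1-V_l),\qquad V_l \iid \Be(1,a),\qquad a>0.
\end{equation}
\citet{Seth94} showed that placing these weights at independent draws from a probability measure $G_0$ gives a Dirichlet process with parameter $aG_0$.

The beta process was introduced by \citet{Hjort90} as a prior for cumulative hazards, and it is now also a standard prior in latent feature models \citep{TJ07}. \citet{Paisley10} discovered that it too can be built from (\ref{eqn.stick}), by taking a Poisson number of independent copies of each $W_i$. This result, with a concentration that may depend on location, is the main theorem of \citet[Theorem 2]{PJ16}.

We know of three earlier lines of proof. The first passes to the limit in a finite approximation and treats constant concentration \citep{Paisley10,PJ16}. The second writes $W_i$ in terms of a beta and a gamma variable, derives an integral formula for its density, sums these integrals over $i$ and evaluates the result \citep{PBJ12,PJ16}. The third and shortest is due to \citet{BJP12}. They reduce the theorem to the statement that a size-biased pick from $(W_i)$ has the law of $V_1$. For that statement, which carries the difficulty, they appeal to the theorem that $(W_i)$ is already in size-biased order \citep[see][]{Pitman96}. In a related way, \citet{Roy14} obtains the construction from the theory of exchangeable partitions.

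In this paper we show that the whole theorem follows from the one-line calculation
\[
\sum_{i=1}^\infty \E W_i^k=\frac{\E V_1^k}{1-\E(1-V_1)^k}=\E V_1^{k-1},\qquad k=1,2,\dots
\]
It replaces both the density calculations of the second proof and the invariance theorem behind the third. We keep the Poisson point of view of those two proofs, and we take from \citet{BJP12} the idea of weighting the mean measure by the size of the atom. The power sums themselves are well known for the Dirichlet process. They appear in the truncation analysis of \citet{IZ00} and \citet{IJ01}, and \citet[Eq.~(4.21)]{Huillet04} writes them as the moments of the measure in Lemma \ref{lem.sum} below, so that lemma is not new. \citet{Miller18} uses the same geometric series to derive the Chinese restaurant process, and \citet{LA18} treat its two-parameter version. Our contribution is the resulting proof for the beta process, which we give in full without relying on any of these results.

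Section \ref{sec.BP} defines the beta process. Section \ref{sec.stick} states the construction and its two extensions and then proves them; the entire proof of the main theorem is in Section \ref{sec.proof}. Section \ref{sec.trunc} applies the calculation to truncations.

\section{Beta processes}\label{sec.BP}

Let $(\Theta,\mathcal{A})$ be a measurable space. A random counting measure $N$ on $\Theta\times(0,1)$ is a Poisson random measure with mean measure $\nu$ if, for disjoint measurable sets $S_1,\dots,S_n$, the counts $N(S_m)$ are independent and $N(S_m)\sim\Pois(\nu(S_m))$. Here $\Pois(\infty)$ is the point mass at infinity.

\begin{definition}[Beta process]\label{def.BP}
Let $\mu$ be a diffuse $\sigma$-finite measure on $\Theta$ and let $\alpha:\Theta\to(0,\infty)$ be measurable. We write $H\sim\BP(\alpha,\mu)$ if $H(A)=\int_{A\times(0,1)}\pi\,N(d\theta,d\pi)$ for $A\in\mathcal{A}$, where $N$ is a Poisson random measure with mean measure
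\begin{equation}\label{eqn.nu}
\nu(d\theta,d\pi)=\alpha(\theta)\pi^{-1}(1-\pi)^{\alpha(\theta)-1}\,d\pi\,\mu(d\theta).
\end{equation}
\end{definition}

This is Definition 1 of \citet{PJ16}, without the endpoints $\pi=0$ and $\pi=1$, which carry no mass.

Beyond basic integration theory we use two uniqueness facts. First, a finite measure on $[0,1]$ is determined by its moments of orders $0,1,2,\dots$, because polynomials are dense in $C[0,1]$. Second, the law of a vector of $n$ nonnegative integer random variables is determined by its generating function on $(0,1)^n$, because a power series determines its coefficients. We also use the beta integral: if $V\sim\Be(p,q)$, then for integers $r,s\geq0$,
\begin{equation}\label{eqn.beta}
\E[V^r(1-V)^s]=\frac{(p)_r(q)_s}{(p+q)_{r+s}},\qquad (x)_r:=x(x+1)\cdots(x+r-1),\quad (x)_0:=1.
\end{equation}

\section{Stick-breaking for the beta process}\label{sec.stick}

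The construction adds atoms in groups. Every atom has a stick of its own, and an atom in group $i$ takes the $i$th piece of that stick as its weight.

\begin{theorem}[Stick-breaking construction \citep{Paisley10,PJ16}]\label{thm.main}
Let $\alpha$ and $\mu$ be as in Definition \ref{def.BP}, with $\gamma:=\mu(\Theta)<\infty$. Draw $C_i\iid\Pois(\gamma)$ for $i\geq1$. Independently of these counts, and independently for each pair $i,j\geq1$, draw
\[
\theta_{ij}\sim\mu/\gamma,\qquad V_{ij}^{(1)},V_{ij}^{(2)},\ldots\mid\theta_{ij}\ \iid\ \Be(1,\alpha(\theta_{ij})).
\]
Then $H\sim\BP(\alpha,\mu)$, where
\begin{equation}\label{eqn.H}
H=\sum_{i=1}^\infty\sum_{j=1}^{C_i}\pi_{ij}\delta_{\theta_{ij}},\qquad \pi_{ij}=V_{ij}^{(i)}\prod_{l=1}^{i-1}\bigl(1-V_{ij}^{(l)}\bigr).
\end{equation}
\end{theorem}

When $\gamma=0$ there are no atoms to draw and $H=0$, so we assume $\gamma>0$. Our argument also yields the two known extensions of the theorem.

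\begin{corollary}[$\sigma$-finite base measures \citep{PBJ12}]\label{cor.sigma}
Let $(E_k)$ be a countable measurable partition of $\Theta$ with $\mu(E_k)<\infty$ for each $k$. The sum of independent constructions (\ref{eqn.H}), one for each restriction $\mu(\cdot\cap E_k)$, is a $\BP(\alpha,\mu)$.
\end{corollary}

\begin{theorem}[Power-law construction \citep{BJP12}]\label{thm.power}
Let $0\leq\beta<1$ and $\alpha>-\beta$ be constants. In Theorem \ref{thm.main}, draw instead $V_{ij}^{(l)}\sim\Be(1-\beta,\alpha+l\beta)$ independently. Then the pairs $(\theta_{ij},\pi_{ij})$, $j\leq C_i$, are the points of a Poisson random measure with mean measure
\[
\frac{\Gamma(1+\alpha)}{\Gamma(1-\beta)\Gamma(\alpha+\beta)}\,\pi^{-1-\beta}(1-\pi)^{\alpha+\beta-1}\,d\pi\,\mu(d\theta).
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm.main} via moments}\label{sec.proof}

We begin with a single stick. Write $\E_a$ for expectation under (\ref{eqn.stick}).

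\begin{lemma}[Mean measure of the pieces of a stick]\label{lem.sum}
For every $a>0$ and every measurable $g\geq0$,
\[
\sum_{i=1}^\infty\E_a\,g(W_i)=\int_0^1g(\pi)\,a\pi^{-1}(1-\pi)^{a-1}d\pi .
\]
\end{lemma}

\begin{proof}
For an integer $k\geq1$, Equation (\ref{eqn.beta}) gives $\E_a(1-V_1)^k=\frac{a}{a+k}$ and $\E_aV_1^k=\frac{k}{a+k}\E_aV_1^{k-1}$. By independence,
\begin{equation}\label{eqn.key}
\sum_{i=1}^\infty\E_aW_i^k=\E_aV_1^{k-1}\sum_{i=1}^\infty\frac{k}{a+k}\Bigl(\frac{a}{a+k}\Bigr)^{i-1}=\E_aV_1^{k-1}.
\end{equation}
Thus the measure $\rho(B)=\sum_i\E_a[W_i\,\I(W_i\in B)]$ on $(0,1)$ has the same moments of orders $0,1,2,\dots$ as $V_1$. Hence $\rho(d\pi)=a(1-\pi)^{a-1}d\pi$. Integrating $g(\pi)/\pi$ against $\rho$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
By Definition \ref{def.BP}, it suffices to show that $N=\sum_i\sum_{j\leq C_i}\delta_{(\theta_{ij},\pi_{ij})}$ is a Poisson random measure with mean measure $\nu$. We do this by the usual generating function calculation \citep[cf.][]{Kingman93}.

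Let $u:\Theta\times(0,1)\to[0,1]$ be measurable and put $z_i=\E\,u(\theta_{i1},\pi_{i1})$. The product of $u$ over the points of group $i$ has mean $\E z_i^{C_i}=e^{-\gamma(1-z_i)}$, and conditioning on $\theta_{i1}$ gives
\[
\gamma(1-z_i)=\int_\Theta\E_{\alpha(\theta)}[1-u(\theta,W_i)]\,\mu(d\theta).
\]
The groups are independent, so by bounded and monotone convergence, and then by Lemma \ref{lem.sum} with $a=\alpha(\theta)$,
\begin{equation}\label{eqn.pgf}
\E\prod_{i=1}^\infty\prod_{j=1}^{C_i}u(\theta_{ij},\pi_{ij})
=\exp\Bigl\{-\int_\Theta\sum_{i=1}^\infty\E_{\alpha(\theta)}[1-u(\theta,W_i)]\,\mu(d\theta)\Bigr\}
=\exp\Bigl\{-\int(1-u)\,d\nu\Bigr\}.
\end{equation}
Given disjoint measurable sets $S_1,\dots,S_n$, take $u=s_m\in(0,1)$ on $S_m$ and $u=1$ elsewhere. Then (\ref{eqn.pgf}) reads
\[
\E\prod_{m=1}^ns_m^{N(S_m)}=\prod_{m=1}^ne^{-(1-s_m)\nu(S_m)},
\]
with $s^\infty=0$. For a single set $S$, this shows that $N(S)$ is a.s.\ infinite if $\nu(S)=\infty$ and, on letting $s\uparrow1$, a.s.\ finite otherwise. For sets of finite measure, the right side is the generating function of independent $\Pois(\nu(S_m))$ variables.
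\end{proof}

The case $k=1$ of (\ref{eqn.key}) also gives $\E H(\Theta)=\gamma$, so the series (\ref{eqn.H}) is a.s.\ a finite measure. For Corollary \ref{cor.sigma}, multiply the identities (\ref{eqn.pgf}) for the sets $E_k$. The exponents add up to $-\int(1-u)\,d\nu$, and the last step of the proof applies unchanged.

\subsection{Proof of Theorem \ref{thm.power} via a telescoping sum}

With a discount parameter the series is no longer geometric, but it has the same sum.

\begin{proof}[Proof of Theorem \ref{thm.power}]
Let $V_l\sim\Be(1-\beta,\alpha+l\beta)$ be independent, and put $L_i=\prod_{l\leq i}(1-V_l)$ and $W_i=V_iL_{i-1}$, with $L_0=1$. Fix an integer $k\geq1$. For $i\geq 1$ and $c=\alpha+i\beta$, Equation (\ref{eqn.beta}) gives
\[
\E V_i^{k-1}-\E V_i^k=\frac{c\,(1-\beta)_{k-1}}{(1-\beta+c)_k}
=\frac{(c)_k}{(1-\beta+c)_k}\cdot\frac{(1-\beta)_{k-1}}{(c+1)_{k-1}}
=\E(1-V_i)^k\;\E V_{i+1}^{k-1}.
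\]
Multiplying by $\E L_{i-1}^k$ shows that $\E W_i^k=t_{i-1}-t_i$, where $t_i=\E L_i^k\;\E V_{i+1}^{k-1}$. Moreover,
\[
0\leq t_n\leq\E L_n=\prod_{l=1}^n\Bigl(1-\frac{1-\beta}{1+\alpha+(l-1)\beta}\Bigr)\longrightarrow0,
\]
since the subtracted fractions have a divergent sum. Therefore $\sum_i\E W_i^k=t_0=\E V_1^{k-1}$. As in Lemma \ref{lem.sum}, it follows that $\sum_i\E\,g(W_i)=\E[g(V_1)/V_1]$ for measurable $g\geq0$, where now $V_1\sim\Be(1-\beta,\alpha+\beta)$. Using this identity in the last equality of (\ref{eqn.pgf}) gives the stated mean measure, and the rest of the proof of Theorem \ref{thm.main} is unchanged.
\end{proof}

\section{Truncations of the beta process}\label{sec.trunc}

We return to the setting of Theorem \ref{thm.main} and keep only the first $R$ groups. Given $H$, let each of $M$ Bernoulli processes select the atom $\theta_{ij}$ with probability $\pi_{ij}$, all selections being independent. \citet[Section 5]{PJ16} measure the error of truncation by the probability that a discarded atom is selected. They express this probability through an integral against the discarded L\'evy measure, which they propose to approximate by simple functions. The tail of the series (\ref{eqn.key}) evaluates the integral over the weights exactly.

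\begin{corollary}[Truncation error]\label{cor.trunc}
Let $E$ be the event that at least one of the $M$ Bernoulli processes selects an atom from a group $i>R$. Then
\[
\mathbb{P}(E)=1-\exp\Bigl\{-\int_\Theta\sum_{k=1}^M(-1)^{k-1}\binom{M}{k}\frac{(k-1)!}{(\alpha(\theta)+1)_{k-1}}\Bigl(\frac{\alpha(\theta)}{\alpha(\theta)+k}\Bigr)^{R}\mu(d\theta)\Bigr\}.
\]
\end{corollary}

\begin{proof}
We have $1-\mathbb{P}(E)=\E\prod_{i>R}\prod_{j\leq C_i}(1-\pi_{ij})^M$. Apply the first equality of (\ref{eqn.pgf}) to the groups $i>R$ with $u=(1-\pi)^M$, and expand $1-u$ by the binomial theorem. The result follows because the terms $i>R$ of (\ref{eqn.key}) sum to
\[
\sum_{i>R}\E_aW_i^k=\Bigl(\frac{a}{a+k}\Bigr)^R\,\E_aV_1^{k-1}=\Bigl(\frac{a}{a+k}\Bigr)^R\frac{(k-1)!}{(a+1)_{k-1}}.\qedhere
\]
\end{proof}

For constant $\alpha$, using $1-(1-\pi)^M\leq M\pi$ in place of the expansion recovers the bound $\mathbb{P}(E)\leq1-\exp\{-\gamma M(\frac{\alpha}{1+\alpha})^R\}$ of \citet{PBJ12}.

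\section{Conclusion}

The law of the construction depends on the sticks only through the sum of the laws of their pieces. The densities of those pieces are awkward, but their moments factor, and the moments determine the sum. This reduces the stick-breaking theorem, for an arbitrary concentration function, to a geometric series and the generating function of the Poisson distribution. The same calculation covers $\sigma$-finite base measures, the power-law construction and the truncation error.

\end{document}
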